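# On Order-Independent Online Hierarchical Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online hierarchical clustering algorithm receives points one at a time and maintains nested $k$-clusterings for all $k$, never separating points that it has put together. The known constant-competitive algorithms for the maximum cluster diameter give different answers for different arrival orders. We determine the cost of removing this dependence.

In general metric spaces the best competitive ratio for $k$ clusters is exactly $2k-1$, with or without randomization. In fixed dimension randomization helps: the best ratio over the first $K$ levels drops from $\Theta(K)$ to $\Theta(\sqrt K)$. The square-root bound extends, up to logarithmic factors, to the online hierarchical supplier problem in every metric space.

## 1 Introduction

Suppose that two archives receive the same documents in different orders, and that each files them on arrival into a hierarchy of categories. Categories may be merged as the collection grows, but they are never broken up. One would like the two archives to end with the same hierarchy. This paper asks how good that hierarchy can be.

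Formally, distinct points of a metric space arrive one by one. After each arrival, and for every $k$, an algorithm holds a partition $P_k$ of the current set $A$ into at most $k$ clusters. It is *online* if points sharing a cluster of $P_k$ continue to do so after later arrivals. It is *hierarchical* if $P_{k+1}$ always refines $P_k$. As in the tree-doubling algorithm discussed below, one arrival may trigger several merges.

The cost of a partition is its largest cluster diameter, and $\mathrm{OPT}_k(A)$ is the least cost of a partition of $A$ into at most $k$ clusters. The *ratio at level $k$* is the least $\alpha_k\ge1$ such that $E[\mathrm{cost}(P_k)]\le\alpha_k\,\mathrm{OPT}_k(A)$ on every input.

The tree-doubling algorithm of Charikar, Chekuri, Feder and Motwani [6] is online and hierarchical, and has ratio 8 at every level, or $2e$ with randomization. The offline algorithm of Dasgupta and Long [8] has the same guarantees. The known lower bounds are constants as well: $1+\sqrt2$ for deterministic online algorithms [6], and $3+2\sqrt2$, which is tight, for deterministic offline hierarchies [4].

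Das and Kenyon-Mathieu [7] showed that the two algorithms essentially coincide when the points arrive in farthest-first order. They also observed ([7], Section 3.3) that reordering one input can change the cost of tree-doubling by a factor of about 4. Is this sensitivity a defect of one algorithm, or does every good online algorithm need it?

**Definition 1.** An algorithm is *order-independent* if, for each outcome of its random choices, $P_k$ depends only on the set $A$. It is *weakly order-independent* if the distribution of each $P_k$ depends only on $A$. In both cases we write $P_k(A)$.

These are analogues of strong and weak history independence for data structures [11]. Our algorithms satisfy the first condition. Our lower bounds assume only the second, and they allow unbounded computation and advance knowledge of the ambient space. Our first result settles the question for general metrics.

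**Theorem 1. (Exact ratio)** *There is a deterministic order-independent online hierarchical algorithm with $\alpha_k\le 2k-1$ for all $k$, in every metric space. Every weakly order-independent randomized online algorithm for $\ell_\infty^d$ has $\alpha_k\ge 2k-1-O(k^{5/2}/\sqrt d)$. Hence $2k-1$ is optimal for general metrics.*

The lower bound needs high dimension. Can one do better in low dimension? Our main algorithmic result shows that a randomized algorithm can.

**Theorem 2. (Square root)** *For every $d$ and every $\lambda\ge1$ there is a randomized order-independent online hierarchical algorithm for $\ell_\infty^d$ with*
$$\alpha_k=O\big(d^4\min\{k,\ \lambda+k/\lambda\}\big)\quad\text{for all }k .$$
*In particular, $\lambda=\sqrt K$ gives ratio $O(d^4\sqrt K)$ at all levels $k\le K$.*

Randomization, the square root and the parameter $\lambda$ are all necessary.

**Theorem 3. (Tightness)** *Consider weakly order-independent online algorithms.*

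*(a) Every deterministic algorithm for the line has $\alpha_k\ge k$.*

*(b) Every randomized algorithm for $\ell_\infty^d$ has $\alpha_k\ge\frac1{12}\min\{k,\sqrt{kd}\}$.*

*(c) If $d\ge1+\lceil\log_2K\rceil$, then for every randomized hierarchical algorithm for $\ell_\infty^d$ there is a $\lambda\ge1$ such that $\alpha_k=\Omega(\min\{k,\lambda+k/\lambda\})$ for all $k\le K$.*

Thus, in any fixed finite-dimensional normed space, the optimal ratio over the first $K$ levels is $\Theta(K)$ for deterministic algorithms and $\Theta(\sqrt K)$ for randomized ones.

Is the improvement confined to geometric inputs? In the *online hierarchical supplier problem* of [7], a set of $n$ suppliers is known in advance and customers arrive online. At level $k$ at most $k$ suppliers are open, and the cost is the largest distance from a customer to the supplier serving it. Customer lists can only be merged, both as time passes and as $k$ decreases, and a merged list keeps one of its suppliers. Knowing the suppliers turns out to be enough.

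**Theorem 4. (Supplier)** *In every metric space and for every $K$, the online hierarchical supplier problem has a randomized order-independent algorithm with ratio $O(\sqrt K\log^5n)$ at all levels $k\le K$. It also has a deterministic one with ratio $8k-3$ at every level $k$. With $O(k^3)$ suppliers on a line, every weakly order-independent algorithm has ratio at least $\sqrt k/24$ at level $k$, and at least $k/2$ if it is deterministic.*

The closest earlier work on the monotonicity that underlies these results is that of Carlsson and Mémoli [5]. They study clustering rules compatible with injective distance non-increasing maps, including rules built from monotone invariants of the data. They do not bound the number of clusters or compare with an optimum.

Our deterministic algorithm is a variant of single linkage, which is a $\Theta(k)$-approximation [3, 8]. Ordinary single linkage is not online: for $k=2$ it joins 0 and 4 in $\{0,4,10\}$, and separates them when 7 arrives. Our randomized algorithm uses two standard tools, randomly shifted grids [2] and the exponential shifts of Miller, Peng and Xu [10].

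## 2 Threshold algorithms and split sets

### 2.1 Threshold Algorithms

Both of our algorithms have the following form. Every pair of points is given a *time* in a totally ordered set, independently of the input. Let $G_t$ be the graph of the pairs whose time is at most $t$.

If $|A|\le k$, output singletons. Otherwise let $\tau_k(A)$ be the first time $t$ at which $A$ can be partitioned into at most $k$ cliques of $G_t$. Output the connected components of $G_{\tau_k(A)}$ restricted to $A$.

**Lemma 1.** *A threshold algorithm is order-independent, online and hierarchical. Two points of an output cluster are joined by a path of at most $2k-1$ edges of $G_{\tau_k(A)}$.*

*Proof.* The output depends only on $A$ and has at most $k$ clusters. A partition into cliques restricts to any subset, so $\tau_k(B)\le\tau_k(A)$ when $B\subseteq A$ and $|B|>k$. Also $\tau_{k+1}(A)\le\tau_k(A)$ when both are defined. These inequalities give the two refinement conditions. Finally, a path with the fewest edges has at most two vertices in each of the $k$ cliques. □

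### 2.2 Split Sets

A set is *split* by a partition if it meets at least two clusters. The next two lemmas hold for any weakly order-independent online algorithm.

**Lemma 2.** *If $B\subseteq A$, then $P_k(B)$ and $P_k(A)$ can be coupled so that $P_k(B)$ refines the restriction of $P_k(A)$ to $B$. For a hierarchical algorithm, the same holds for $P_{k'}(B)$ and $P_k(A)$ whenever $k'\ge k$.*

*Proof.* Present $B$ first and then $A\setminus B$. □

**Lemma 3.** *Suppose $A$ contains $k$ nonempty sets of diameter at most 2, at distance at least $N$ from one another. The probability that $P_k(A)$ splits at least one of them is at most $2\alpha_k/N$.*

*Proof.* By Lemma 2 we may assume that $A$ is the union of these sets, so $\mathrm{OPT}_k(A)\le2$. If one set is split, then some cluster meets two of the sets, and the cost is at least $N$. Apply Markov's inequality. □

Write $[N]=\{0,\dots,N\}$. A *line* of $[N]^d$ is obtained by fixing all coordinates but one. The *ball* of $x\in[N]^d$ consists of the points of $[N]^d$ within $\ell_\infty$-distance 1 of $x$.

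**Lemma 4.** *Given a partition of $[N]^d$, let $f_c$ be the fraction of lines in direction $c$ that are split, and let $u$ be the fraction of points whose ball is split. Then*
$$u\ge\frac{f_1+\dots+f_d}{N+1+d}.$$

*Proof.* Let $B_c(x)$ be the part of the ball of $x$ that agrees with $x$ in coordinates $c+1,\dots,d$. Let $U_c$ be the set of $x$ for which $B_c(x)$ is split. Then $\emptyset=U_0\subseteq\dots\subseteq U_d$, and $U_d$ has density $u$.

Consider a split line in direction $c$ that is not contained in $U_{c-1}$. We claim that it meets $U_c\setminus U_{c-1}$. If it avoids $U_{c-1}$, take a point with a neighbor on the line in another cluster. Otherwise take neighbors $x\notin U_{c-1}$ and $x'\in U_{c-1}$ on the line, and note that $B_{c-1}(x')\subseteq B_c(x)$.

At most a fraction $u$ of the lines in direction $c$ lie inside $U_{c-1}$. Summing over $c$ gives $u\ge\sum_c(f_c-u)/(N+1)$. □

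## 3 Proof of the Exact Ratio Theorem

### 3.1 The Upper Bound

Let the time of a pair be its distance. Then $\tau_k(A)=\mathrm{OPT}_k(A)$, and Lemma 1 gives $\alpha_k\le2k-1$.

*Remark.* If the points carry names, a device of Tardos [12] makes the running time polynomial. The Lovász number $\vartheta(G)$ lies between the independence number and the clique cover number, and it does not decrease when vertices are added. For a graph on $v$ vertices, listed by name, compute $\vartheta$ to within $2^{-v-4}$ [9] and add $(1-2^{-v})/2$. The resulting quantity increases when vertices are added. Stop at the first time it is at most $k+3/4$. This time is monotone in $A$ and in $k$, is at most $\mathrm{OPT}_k(A)$, and leaves at most $k$ components.

### 3.2 The Lower Bound

We place $k$ cubes in a row, separated by gaps as wide as the cubes. Neither a single cube nor the two faces of a single gap will reveal the direction of the row.

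We may assume that $k\ge2$, that $\alpha_k\le2k-1$ and that $d=2h+1$ with $h\ge k$. Let $N=h+2$ and $Y=\{0,N\}$, and put
$$V=[N]^h\times Y^h,\qquad A=\bigcup_{i=0}^{k-1}(2iN+[N])\times V .$$
Then $\mathrm{OPT}_k(A)\le N$. For $0\le t\le2k-1$ let $V_t=\{tN\}\times V$. For $t\le 2k-2$ let $R_t$ be the part of $A$ between $V_t$ and $V_{t+1}$, inclusive.

We present the points to the algorithm through a random isometry $g$ and pull its partitions back. Here $g$ is a uniform permutation of the coordinates followed by a uniform translation from $[T]^d$, where $T\to\infty$. If $\sigma$ is a fixed coordinate permutation followed by a fixed integer translation, then $g$ and $g\sigma$ are at total variation distance $o(1)$. Consequently the distribution of the partition obtained on input $R_t$ is invariant, up to $o(1)$, under exchanging two coordinates of the same type ($[N]$ or $Y$).

For a partition, let $\delta_t$ be the total variation distance between the cluster of a uniform point of $V_t$ and the cluster of a uniform point of $V_{t+1}$. Merging clusters cannot increase $\delta_t$. By Lemma 2, it therefore suffices to bound $E\delta_t$ on input $R_t$.

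**Case 1: $t$ is odd.** Then $R_t$ is a translate of $Y\times V$ and has $h+1$ two-valued coordinates. View these as functions $\chi_c:R_t\to\{\pm1\}$. They are orthonormal for the uniform measure. The analogue of $\delta_t$ in direction $c$ is $\sum_C|\langle1_C,\chi_c\rangle|$, where $C$ ranges over the clusters. Bessel's inequality gives $\sum_{C,c}\langle1_C,\chi_c\rangle^2\le1$. By Cauchy–Schwarz and symmetry,
$$E\delta_t\le\sqrt{k/(h+1)}+o(1).$$

**Case 2: $t$ is even.** Then $R_t$ consists of $2^h\ge k$ copies of $[N]^{h+1}$ at distance $N$ from one another. Apply Lemma 3 to a ball in one copy and single points in $k-1$ other copies. It shows that each ball is split with probability at most $2\alpha_k/N$. Lemma 4 then gives $\sum_cEf_c\le4\alpha_k$ in each copy. Since $\delta_t$ is at most the fraction of split lines in the first direction, symmetry gives
$$E\delta_t\le4\alpha_k/(h+1)+o(1).$$

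For large $T$, on input $A$, we thus have $E\sum_t\delta_t=O(k^{3/2}/\sqrt h)$. If no cluster meets both $V_0$ and $V_{2k-1}$, the triangle inequality gives $\sum_t\delta_t\ge1$. Hence, with probability $1-O(k^{3/2}/\sqrt h)$, some cluster has diameter at least $(2k-1)N$. This proves Theorem 1.

## 4 Proof of the Square Root Theorem

The algorithm of Section 3.1 loses because it forms long chains. We cut the chains with random *walls*. A wall may also cut an optimal cluster, which forces an extra merge elsewhere. Well-separated random *cores* supply these extra merges without forming new chains.

Throughout this section, distances are in $\ell_\infty^d$, $b=400d$, and $D_j=b^j$ for $j\in\mathbb Z$.

### 4.1 The Algorithm

**Lemma 5.** *For each $j$ there is a random family of sets, the cores of scale $j$, with the following properties.*

1. *Each core has diameter at most $D_j$, and points of distinct cores are more than $5D_{j-1}$ apart.*
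2. *A given finite set of diameter at most $3D_{j-1}$ lies inside a core with probability at least $1/2$. These events are independent for sets at pairwise distance more than $D_j$.*

*Proof.* For each $z\in(D_j/8)\mathbb Z^d$ draw an independent exponential variable $e_z$ of mean $22D_{j-1}$. The score of $z$ at a point $x$ is $\min\{e_z,D_j/4\}-\|x-z\|$. The core of $z$ is the set of points at which $z$ leads all other scores by more than $5D_{j-1}$. A difference of two scores is 2-Lipschitz, which gives the separation.

The best score at $x$ is at least $-D_j/16$. A lattice point farther than $D_j/2$ from $x$ scores below $-D_j/4$, so it trails by more than $11D_{j-1}$ and is irrelevant at $x$. This gives the diameter bound and the independence.

At most $9^d$ lattice points are relevant at $x$. Without truncation at $D_j/4$, memorylessness shows that the best of them leads the rest by more than $11D_{j-1}$ with probability at least $e^{-1/2}>0.6$. Truncation affects one of them with probability at most $9^de^{-b/88}<0.1$. Such a lead places every point within $3D_{j-1}$ of $x$ in the same core. □

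**Cores.** Draw cores at every scale. Let $H_j$ be the graph joining two points if they are within distance $D_{j-2}$, or share a core of scale $j-1$ or $j$. Edges of $H_j$ have length at most $D_j$, and $H_j\subseteq H_{j+1}$.

**Walls.** Let $L_i=\lambda bD_i$. For each coordinate $c$ choose shifts $s_{c,i}$, $i\in\mathbb Z$, with $s_{c,i}$ uniform modulo $L_i$ and $s_{c,i+1}\equiv s_{c,i}\pmod{L_i}$. Different coordinates are independent of one another and of the cores. The *$i$-walls* are the hyperplanes $x_c\in s_{c,i}+L_i\mathbb Z$. They divide space into half-open *$i$-cells*. Let $W_i$ join two points if they share an $i$-cell. Then $W_i\subseteq W_{i+1}$, and almost surely every bounded set eventually lies in one cell.

**Times.** The time of a pair is $(i,j)$, where $j$ is least such that the pair is in $H_j$, and $i\ge j$ is least such that it is in $W_i$. Times are ordered lexicographically. For $j\le i$, the graph at time $(i,j)$ is therefore
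$$G_{i,j}=(W_{i-1}\cap H_{i-1})\cup(W_i\cap H_j),\qquad\text{and}\qquad G_{i,i}=W_i\cap H_i .$$
We run the threshold algorithm with these times. By Lemma 1, only its cost remains to be analyzed.

### 4.2 Counting Merges

Fix $k$ and $A$ with $|A|>k$, and let $r=\mathrm{OPT}_k(A)$. The construction is invariant in distribution under scaling by $b$, so we assume $b^{-3}<r\le b^{-2}$.

Call a graph *open* if $A$ cannot be partitioned into at most $k$ of its cliques. Let $(I,J)=\tau_k(A)$, so that all graphs before $G_{I,J}$ are open.

Fix an optimal clustering and call its clusters *groups*. For $i\ge0$, an *$i$-piece* is a nonempty intersection of a group with an $i$-cell. Coordinate $c$ *$i$-cuts* a group if an $i$-wall orthogonal to axis $c$ meets the group's bounding box. Let $\nu_i(C)$ be the number of coordinates that $i$-cut the group $C$, and set
$$X_i=\sum_C\big(2^{\nu_i(C)}-1\big).$$
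The sequence $X_i$ is non-increasing. There are at most $k+X_i$ $i$-pieces, and each is a clique of $W_i\cap H_j$ when $j\ge0$. This gives the following.

**Property 1.** *Let $0\le j\le i$, and suppose $G_{i,j}$ is open. Then $X_i\ge1$. If uniting $i$-pieces into larger cliques of $G_{i,j}$ reduces their number by $s$, then $s<X_i$.*

We use this property in two ways. First, for $0\le j\le i$, an *$(i,j)$-link* is the union of two distinct $i$-pieces that lie in the same $i$-cell and are within distance $D_{j-1}$ of each other. Its diameter is at most $3D_{j-1}$. Let $m_{i,j}$ be the maximum number of $(i,j)$-links at pairwise distance more than $D_j$. This number does not depend on the cores. Put
$$\xi=\sup\{m_{i,j}/X_i:\ 0\le j\le i,\ G_{i,j}\text{ is open}\},$$
with $\xi=0$ if the set is empty.

**Lemma 6.** *For any fixed nested system of walls, the expectation of $\xi$ over the cores is at most 12.*

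*Proof.* Let $t\ge4$. Let $(i,j)$ be the first pair with $0\le j\le i$, $X_i\ge1$ and $m_{i,j}>tX_i$. If there is none, then $\xi\le t$. This pair is determined by the walls, and $\xi>t$ implies that $G_{i,j}$ is open.

A link inside a core of scale $j$ is a clique of $G_{i,j}$. So if $G_{i,j}$ is open, Property 1 shows that fewer than $X_i<m_{i,j}/4$ of the $m_{i,j}$ separated links lie inside such cores. By Lemma 5 and Hoeffding's inequality, this has probability at most $e^{-m_{i,j}/8}\le e^{-t/8}$. Integrate over $t$. □

Second, for $i\ge0$ let $\Gamma_i$ be the graph on the groups in which two groups are adjacent if $G_{i,i}$ has an edge between them. Let $q_i$ be the number of edges of a spanning forest of $\Gamma_i$, and let $q_{-1}=0$. Define
$$\Phi_i=\sum_{l=0}^i(q_l-q_{l-1})D_l .$$

**Lemma 7.** *If $i\ge0$ and $G_{i+3,i+3}$ is open, then $\sum_{l=0}^i\Phi_l/(D_lX_l)\le4$.*

*Proof.* For each edge of a spanning forest of $\Gamma_i$, choose an edge of $G_{i,i}$ between the two groups. The chosen edges form a forest on the $(i+3)$-pieces, with at least $q_i$ non-isolated vertices. Partition those vertices into stars of the forest, each with at least two vertices.

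The union of a star lies in one $(i+3)$-cell and has diameter at most $2D_i+3r\le D_{i+1}$. It is therefore a clique of $G_{i+3,i+3}$. Property 1 gives $q_i/2<X_{i+3}\le X_i$. Summing geometric series gives $\sum_{l\le i}\Phi_l/D_l\le2q_i$, and $X_l\ge X_i$ for $l\le i$. □

### 4.3 Bounding the Diameter

A *fat core* of scale $j\ge0$ is the set of points within $r$ of a core of that scale. Fat cores of scale $j$ have diameter at most $2D_j$ and are more than $4D_{j-1}$ apart.

**Lemma 8.** *Let $\Sigma\subseteq\{0,\dots,j\}$ be a set of $s$ scales, and let $m$ further sets of diameter at most $D_j$ be given. Call a step of a walk free if both its ends lie in one of the $m$ sets, or in one fat core with scale in $\Sigma$. If the other steps have total length $\Lambda$, then the ends of the walk are within distance*
$$4(m+1)D_j+(3b)^s\Lambda .$$

*Proof.* For $m=0$ we prove the bound $3D_j+(3b)^s\Lambda$ by induction on $s$. The case $s=0$ is the triangle inequality. Otherwise we may assume $j=\max\Sigma$. Put $\kappa=(3b)^{s-1}$.

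Whenever the walk enters a fat core of scale $j$, jump to its last visit to that fat core. This produces $p$ jumps, in distinct fat cores, and $p+1$ stretches of the original walk with no step inside a fat core of scale $j$. By induction, the ends of a stretch are within $3D_{j-1}$ plus $\kappa$ times its share of $\Lambda$. This settles $p=0$.

If $p\ge1$, each of the $p-1$ inner stretches has ends more than $4D_{j-1}$ apart, so $(p-1)D_{j-1}\le\kappa\Lambda$. The ends of the walk are then within
$$2pD_j+3(p+1)D_{j-1}+\kappa\Lambda\le 2D_j+6D_{j-1}+(2b+4)\kappa\Lambda\le3D_j+(3b)^s\Lambda .$$

For general $m$, shortcut the walk in the same way through the $m$ sets. This leaves at most $m$ jumps and $m+1$ stretches, and the bound just proved applies to each stretch. □

Let $Z$ be the number of groups within distance 1 of a $0$-wall. For $i\ge0$ define $F_i=u_i+v_i$, where
$$u_i=\begin{cases}D_i(1+m_{i,J-1})&\text{if }I=i\text{ and }J\ge1,\\0&\text{otherwise,}\end{cases}$$
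$$v_i=\begin{cases}\min\{D_{i+1}(1+m_{i,i}),\ b^2\Phi_i\}&\text{if }G_{i,i}\text{ is open,}\\0&\text{otherwise.}\end{cases}$$

**Lemma 9.** $\mathrm{cost}(P_k(A))=O\big(\min\{k,\lambda b\}+bZ+\sum_{i\ge0}F_i\big)$.

*Proof.* If $I\le0$, every cluster lies in a $0$-cell and all edges have length at most 1. By Lemma 1 the cost is at most $\min\{2k-1,\lambda b\}$. So assume $I\ge1$.

Build a spanning forest of $\Gamma_{I-1}$ by extending spanning forests of $\Gamma_0,\Gamma_1,\dots$ in turn, and call its edges *old*. Extend it by *new* edges to a spanning forest of the graph that $G_{I,J}$ induces on the groups.

Let $x$ and $y$ share an output cluster. If they share a group, then $\|x-y\|\le r$. Otherwise follow the forest path between their groups, picking one point in each group, to obtain a walk from $x$ to $y$. Each step has a *witness*, an edge between its two groups, whose ends are within $r$ of the ends of the step. The steps are of three kinds.

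- **Old steps.** Their total length is at most $2\Phi_{I-1}$. Each has a witness in $W_{I-1}\cap H_{I-1}$. The witness lies in a core of scale $I-1$, or has length at most $D_{I-2}$ and so lies in an $(I-1,I-1)$-link.
- **New steps when $J\ge1$.** The witness is in $W_I\cap H_J$. It lies in a core of scale $J$ or $J-1$, or in an $(I,J-1)$-link.
- **New steps when $J\le0$.** The witness is in $H_0\subseteq H_{I-1}$ but not in $G_{I-1,I-1}$. It therefore has length at most 1 and crosses a $0$-wall. There are at most $Z$ such steps, of total length at most $2Z$.

A step whose witness lies in a core lies in the corresponding fat core. Every $(i,j)$-link is within $D_j$ of a member of a maximum separated family of links. Hence, for $j\le I-1$, the steps witnessed inside $(i,j)$-links are covered by $m_{i,j}$ sets of diameter at most $D_I$. We now apply Lemma 8 with $j=I$.

**Case 1: $J\ge1$.** Taking $\Sigma=\{I-1,J,J-1\}$ and both families of links makes all steps free. This gives $\|x-y\|=O(u_I+D_I(1+m_{I-1,I-1}))$. Taking $\Sigma=\{J,J-1\}$ and only the $(I,J-1)$-links makes all new steps free. This gives $\|x-y\|=O(u_I+b^2\Phi_{I-1})$. Hence $\|x-y\|=O(u_I+v_{I-1})$.

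**Case 2: $J\le0$.** Taking $\Sigma=\{I-1\}$ and the $(I-1,I-1)$-links gives $\|x-y\|=O(D_I(1+m_{I-1,I-1})+bZ)$. The triangle inequality gives $\|x-y\|\le2\Phi_{I-1}+2Z$. Hence $\|x-y\|=O(v_{I-1}+bZ)$. □

### 4.4 Summing over the Scales

Bounding each $EF_i$ separately would lose a factor depending on the number of scales. We avoid this by conditioning on the position of a wall that cuts a group.

By Property 1, $F_i>0$ implies $X_i\ge1$. We read $F_i/X_i$ as 0 when $F_i=0$. The graphs $G_{i,j}$ and the quantities $F_i$ make sense for every nested system of walls. This includes systems in which all graphs stay open, where every $u_i$ is 0. We claim that for every such system,
$$E_{\rm cores}\sum_{i\ge0}\frac{F_i}{D_iX_i}=O(b^2).\tag{1}$$
Indeed, at most one $u_i$ is nonzero, and it contributes at most $1+\xi$. The terms $v_i$ with $G_{i+3,i+3}$ open contribute at most $4b^2$ in total, by Lemma 7. At most three other $v_i$ are nonzero, and each contributes at most $b(1+\xi)$. Lemma 6 now gives (1).

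Let $w_i(C,c)=2^a$, where $a$ is the number of coordinates $c'<c$ that $i$-cut the group $C$. Then $w_i\le w_0$ and
$$X_i=\sum_{C,c}\mathbf 1[c\ i\text{-cuts }C]\;w_i(C,c).\tag{2}$$
Let $C_c$ be the projection of the bounding box of $C$ on axis $c$, an interval of length at most $r$. Let $E_{c,p}$ denote expectation when $s_{c,l}=p$ for all $l$ and the remaining randomness is unchanged.

Both $F_i$ and $X_i$ are determined by the cores and the $i$-walls, since the $i$-walls determine all finer walls. Multiplying (2) by $F_i/X_i$ and integrating over the position of the cutting wall therefore gives
$$EF_i\le\sum_{C,c}\frac1{L_i}\int_{C_c}E_{c,p}\Big[w_0(C,c)\frac{F_i}{X_i}\Big]\,dp .$$
The measure $E_{c,p}$ does not depend on $i$, so we can sum over $i$ inside it. The weight $w_0(C,c)$ depends only on walls in the other coordinates, and its expectation is at most $(1+r/L_0)^d\le2$. Using $L_i=\lambda bD_i$ and (1), we obtain
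$$\sum_{i\ge0}EF_i\le\frac{kdr}{\lambda b}\cdot O(b^2)=O(k/\lambda).$$

Finally, $EZ\le kd(r+2)/L_0\le3kd/(\lambda b)$. By Lemma 9 the expected cost is
$$O\big(\min\{k,\lambda b\}+dk/\lambda\big)=O\big(d\min\{k,\lambda+k/\lambda\}\big).$$
Dividing by $r>b^{-3}$ proves Theorem 2.

## 5 Proof of the Tightness Theorem

### 5.1 The Deterministic Lower Bound

Let $N=k+1$ and $A=\{0,\dots,kN-1\}$, so that $\mathrm{OPT}_k(A)\le N-1$. If $P_k(A)$ is a single cluster, the ratio is at least $k$. Otherwise $P_k(A)$ separates some $a$ from $a+1$.

Let $B$ consist of $a+1$ and the $k$ points of $A$ congruent to $a$ modulo $N$. Then $\mathrm{OPT}_k(B)=1$. By Lemma 2, $P_k(B)$ separates $a$ from $a+1$, so it joins some other pair and has cost at least $N-1=k$. This proves (a).

### 5.2 The Randomized Lower Bound

**Lemma 10.** *Let $k\ge2$ and $N=kh$. Let $B$ be the union of $m$ isometric copies of $[N]^h$ and $k-m$ single points, these $k$ sets being at distance at least $N$ from one another. Let $f_{j,c}$ be the fraction of lines in direction $c$ of copy $j$ that are split by $P_k(B)$. Then $\alpha_k\ge\frac18\sum_{j,c}Ef_{j,c}$.*

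*Proof.* Choose a uniform point independently in each copy. Given $P_k(B)$, Lemma 4 shows that the ball of the $j$th point is split with probability at least $p_j=\sum_cf_{j,c}/(2N)$. Since $\sum_jp_j\le1$, some ball is split with probability at least $\frac12\sum_jp_j$. Lemma 3, applied to the balls and the single points, gives $\sum_{j,c}Ef_{j,c}/(4N)\le2\alpha_k/N$. □

To prove (b), assume $\alpha_k\le k/12$. Put $N=kd$, $m=\lfloor k/2\rfloor\ge k/3$ and $t=\lceil2\alpha_k\rceil\le3\alpha_k\le k/4$.

Take $m$ translates of $[tN]^d$, called boxes, and $k-m$ single points spaced $N$ apart on an axis-parallel line. Place all these sets at distance at least $N$ from one another. Each box is a union of $t^d$ *tiles*, which are translates of $[N]^d$ with neighboring tiles sharing a face. Choose a uniform tile $Q_j$ independently in each box, and let $B$ consist of these tiles and the single points.

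Fix $j$ and $c$. Obtain $A$ from $B$ by adding the row of $t$ tiles through $Q_j$ in direction $c$. Pairing consecutive single points, we can cover $A$ by
$$m-1+t+\lceil(k-m)/2\rceil\le k$$
sets of diameter at most $N$. By Markov's inequality, each line of length $tN$ along the row is split by $P_k(A)$ with probability at least $1/2$. When it is split, so is its intersection with one of the $t$ tiles.

Given the row and the other chosen tiles, $Q_j$ is uniform in the row. By Lemma 2, $Ef_{j,c}\ge1/(2t)$ on average over $B$. Lemma 10 now gives
$$\alpha_k\ge\frac{md}{16t}\ge\frac{kd}{144\,\alpha_k},$$
which proves (b). For $d=1$ the construction fits inside $\{0,\dots,k^3\}$.

### 5.3 The Trade-off between Levels

We first show that
$$\alpha_k\alpha_{k'}\ge k'/48\qquad\text{whenever }k\le k'\le K\text{ and }\alpha_k\le k/3.\tag{3}$$
Let $N=k'$ and $t=\lceil2\alpha_k\rceil\le3\alpha_k\le k$. Choose a set $V$ of $k'$ points of $\{0,N\}^{d-1}$, and let $A=[tN]\times V$. This set is the union of the $t$ slabs $(aN+[N])\times V$, so $\mathrm{OPT}_k(A)\le N$. Each of its $k'$ long lines is therefore split by $P_k(A)$ with probability at least $1/2$.

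Let $B$ be a uniform slab. By Lemma 2, $P_{k'}(B)$ splits at least $k'/(2t)$ of the $k'$ lines of $B$ in expectation. Lemma 10, at level $k'$ with $h=1$, gives $\alpha_{k'}\ge k'/(16t)$, and (3) follows.

Call $k\le K$ *good* if $\alpha_k\le k/3$. The other levels satisfy (c) for any $\lambda$. If good levels exist, let $k_0$ be one with the smallest ratio, and put $\lambda=\alpha_{k_0}$. Every good $k$ has $\alpha_k\ge\lambda$. Applying (3) to $k$ and $k_0$ in increasing order also gives $\alpha_k\ge k/(48\lambda)$. This proves (c).

## 6 Proof of the Supplier Theorem

### 6.1 The Algorithm

We use the reduction of [7]. A supplier is *active* if it is the nearest supplier of some customer, with ties broken by a fixed order of the suppliers. Run a threshold algorithm on the set $A$ of active suppliers. In each cluster open the first supplier in the fixed order, and assign to it all customers whose nearest supplier is in that cluster.

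The first supplier of a union of clusters is the first supplier of one of them. The solution is therefore online and hierarchical. For fixed random choices, it depends only on the set of customers.

### 6.2 The Analysis

Let $\rho$ be the optimal $k$-supplier cost. Every customer is within $\rho$ of its nearest supplier, so every active supplier is within $2\rho$ of a supplier of the optimal solution. Hence $\mathrm{OPT}_k(A)\le4\rho$, and our expected cost is at most $(1+4\alpha_k)\rho$. Theorem 1 gives the ratio $8k-3$.

For the randomized bound we use a theorem of Abraham, Bartal and Neiman [1]: for every $1\le p\le\infty$, every $n$-point metric space embeds into $\ell_p^{O(\log n)}$ with distortion $O(\log n)$. Embed the suppliers with $p=\infty$ before any customer arrives, and apply Theorem 2 to their images. This gives $\alpha_k=O(\sqrt K\log^5n)$ for $k\le K$.

For the lower bounds, place a supplier at every point of the one-dimensional spaces of Section 5, and let customers arrive at those points. The customer lists form a weakly order-independent online clustering whose cost is at most twice the supplier cost. The optimal supplier cost is at most the optimal diameter. The bounds of Theorem 3(a) and (b) thus carry over with a factor $1/2$. This proves Theorem 4.

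## 7 Conclusions and open questions

Every online algorithm for diameter-clustering with a constant ratio must depend on the arrival order, and so must its output distribution. Without that dependence, the best ratio is exactly $2k-1$ in general metrics, and $\Theta(\sqrt k)$ with randomization in fixed dimension.

We have not determined the dependence on the dimension. For $d\le k$ our bounds are $\Omega(\sqrt{kd})$ and $O(d^4\sqrt k)$. Is the lower bound the truth? The logarithmic factors and the exact deterministic constant for the supplier problem also remain open, and we have made no attempt to implement the randomized algorithm efficiently. Finally, Theorem 3(c) uses dimension about $\log K$. On the line or in the plane, can one order-independent hierarchy have ratio $O(\sqrt k)$ at every level $k$?

## References

1. I. Abraham, Y. Bartal and O. Neiman. Advances in metric embedding theory. *Advances in Mathematics*, 228(6):3026–3126, 2011.
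2. S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM*, 45(5):753–782, 1998.
3. A. Arutyunova, A. Großwendt, H. Röglin, M. Schmidt and J. Wargalla. Upper and lower bounds for complete linkage in general metric spaces. In *APPROX/RANDOM*, 2021.
4. A. Arutyunova and H. Röglin. The price of hierarchical clustering. *Algorithmica*, 87:1420–1452, 2025.
5. G. Carlsson and F. Mémoli. Classifying clustering schemes. *Foundations of Computational Mathematics*, 13:221–252, 2013.
6. M. Charikar, C. Chekuri, T. Feder and R. Motwani. Incremental clustering and dynamic information retrieval. *SIAM Journal on Computing*, 33(6):1417–1440, 2004.
7. A. Das and C. Kenyon-Mathieu. On hierarchical diameter-clustering and the supplier problem. *Theory of Computing Systems*, 45:497–511, 2009.
8. S. Dasgupta and P. Long. Performance guarantees for hierarchical clustering. *Journal of Computer and System Sciences*, 70(4):555–569, 2005.
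9. M. Grötschel, L. Lovász and A. Schrijver. The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica*, 1(2):169–197, 1981.
10. G. L. Miller, R. Peng and S. C. Xu. Parallel graph decompositions using random shifts. In *SPAA*, 2013.
11. M. Naor and V. Teague. Anti-persistence: history independent data structures. In *STOC*, 2001.
12. É. Tardos. The gap between monotone and non-monotone circuit complexity is exponential. *Combinatorica*, 8(1):141–142, 1988.
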